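\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\lone}{\mathbb{L}^1}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A Short Consistency Proof for Intensity Estimation under Compositional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Repeated recordings of a Poisson process often run on different clocks. Schluck, Wu and Srivastava estimate the normalized intensity from such data by a Karcher mean of kernel estimates, and they prove almost sure consistency in a phase distance. In this paper, we give a shorter, self-contained proof of their theorem. We first write the distance in a form that does not involve the inverse of the estimated distribution function, from which its continuity in $\lone$ follows at once. We then observe that the event times and the warpings both enter through averages of independent unit vectors, so that one lemma reduces each to a variance computation. No consistency theorem for kernel estimates is quoted, and the original continuity and boundedness assumptions are not needed. Finally, we show that the sampling scheme implicit in the original proof cannot be omitted from the statement.
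\end{abstract}

\section{Introduction}

Event data such as neural spike trains are commonly modeled by Poisson processes, with the intensity estimated from repeated trials. When each trial is subject to its own change of time, pooling the trials blurs the features of the intensity. This kind of distortion is called compositional noise, or phase variability.

Several estimators account for it. Bigot and colleagues treated random shifts by wavelet deconvolution \cite{bigot}. Panaretos and Zemel allowed nonlinear warpings and proved that an average of estimated quantile functions is consistent in the Wasserstein distance \cite{pz}. Schluck, Wu and Srivastava \cite{sws} used the square-root representation of warpings \cite{srvf} to define a stronger distance, which compares the derivatives of quantile functions. Their main theorem states that the Karcher mean of kernel estimates is almost surely consistent in this distance. Their proof, the only one we know of, quotes the strong $\lone$ consistency of kernel estimates and uses four lemmas. These involve a law of large numbers for the boundary strips, the convergence of inverse distribution functions and of their derivatives, a fourth-moment expansion, and a Poisson tail sum.

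In this paper we keep their two-stage plan, which passes to the limit first within each trial and then across trials, and we carry it out with two lemmas of a few lines each. Both lemmas have known antecedents. The first amounts to the continuity of inversion for absolutely continuous homeomorphisms, due to Solecki \cite{solecki}. We derive it from one identity and a standard approximation argument, of the kind used in \cite[Proposition 7]{bruveris} and \cite[Lemma 3.3]{cohen}. The second is the bounded difference argument \cite{yurinskii, mcdiarmid}. Its use to prove Devroye's theorem on kernel estimates \cite{devroye83} is also known \cite{pinelis, devroye91}. Our contribution is the reduction of the whole theorem to these two facts, which we prove in full.

Section \ref{sec:method} recalls the estimator and derives the identity, and Section \ref{sec:theory} proves the theorem. Section \ref{sec:ext}, which that proof does not use, examines other sampling schemes. Section \ref{sec:diss} compares the two proofs. The lemmas are in the Appendix.

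\section{Method}\label{sec:method}

The model, the distance and the estimator below are those of \cite{sws}. We write $\|\cdot\|$ for the norm of $\ltwo[0,1]$ and $\|\cdot\|_1$ for the $\lone$ norm.

\subsection{Review of Time Warping and Compositional Noise}

Let $\mathbb P$ be the set of probability densities on $[0,1]$ that are positive almost everywhere. Capital letters denote their distribution functions. These form the set $\Gamma$ of warping functions, which contains all increasing diffeomorphisms of $[0,1]$. By the substitution rule for integrals, $\Gamma$ is a group under composition, and
$$ (\phi,\gamma)=(\phi\circ\gamma)\sqrt{\dot\gamma} $$
is a right action of $\Gamma$ on $\ltwo[0,1]$ by linear isometries.

The underlying intensity is $\Lambda f$, with $\Lambda>0$ and $f\in\mathbb P$. Trial $i$ has an unobserved random warping $\gamma_i\in\Gamma$. Given $\gamma_i$, it is a Poisson process with intensity $\Lambda f_i$, where $f_i=(f\circ\gamma_i)\dot\gamma_i$, that is, $F_i=F\circ\gamma_i$.

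\subsection{Phase Distance}

For $g\in\mathbb P$, put $q_g=(1,G^{-1})$, so that $(q_g,G)=1$. The map $g\mapsto q_g$ is a bijection from $\mathbb P$ onto the positive unit vectors of $\ltwo[0,1]$. The phase distance is defined by
$$ d_{ext}(g_1,g_2)=\|1-(1,G_2^{-1}\circ G_1)\|=\|1-(q_{g_2},G_1)\|. $$
Writing the constant $1$ first as $(q_{g_1},G_1)$ and then as $(q_{g_2},G_2)$, we obtain
\begin{equation}
d_{ext}(g_1,g_2)=\|q_{g_1}-q_{g_2}\|=\|(q_{g_2},G_2)-(q_{g_2},G_1)\|.
\label{eq:dist}
\end{equation}
The first form is the one used in \cite{sws}. In the second form $G_1$ is not inverted, and we will take $g_1$ to be the estimate.

\subsection{Karcher Mean}

The Karcher mean of $g_1,\dots,g_n\in\mathbb P$ is the density $\mu\in\mathbb P$ that minimizes $\sum_i d_{ext}(\mu,g_i)^2=2n-2\langle q_\mu,\sum_i q_{g_i}\rangle$. As in \cite{ws, sws}, the Cauchy--Schwarz inequality identifies the unique minimizer:
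\begin{equation}
q_\mu=\frac{\sum_{i=1}^n q_{g_i}}{\|\sum_{i=1}^n q_{g_i}\|}.
\label{eq:mean}
\end{equation}

\subsection{Estimation Method}

Let $K$ be a probability density that vanishes outside $[-1,1]$, let $K_h(t)=K(t/h)/h$, and fix bandwidths $h_r\in(0,1]$. Given event times $x_1,\dots,x_r$, put $h=h_r$ and
\begin{align*}
\tilde g_r(t)&=\frac1r\sum_{j=1}^r K_h(t-x_j), && t\in\real,\\
\hat g_r(t)&=\frac{r\,T\tilde g_r(t)+1}{r+1}, && t\in[0,1].
\end{align*}
Here $T\psi(t)=\psi(t)+\psi(-t)+\psi(2-t)$ folds $[-1,2]$ onto $[0,1]$, and $\hat g_0=1$. The estimator $\hat f$ of \cite[Algorithm 3]{sws} is the Karcher mean of the $n$ densities obtained in this way from the first $n$ trials.

\section{Asymptotic Theory on Consistency}\label{sec:theory}

The total intensity now runs through a sequence $\Lambda_m$. We write $N_{i,m}$ for the number of events in trial $i$ at level $m$, and $\hat f_{i,m}$ for the resulting density estimate. Thus $\hat f$ depends on $n$ and $m$. The assumptions are these.

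\begin{enumerate}
\item Given $\gamma_i$, the variables $X_{i1},X_{i2},\dots$ are i.i.d.\ with density $f_i$. Trial $i$ at level $m$ consists of the first $N_{i,m}$ of them, where $N_{i,m}$ is Poisson with mean $\Lambda_m$ and independent of $(\gamma_i,X_{i1},X_{i2},\dots)$. The counts may depend on one another in any way.
\item The $\gamma_i$ are independent, and $E\,(1,\gamma_i^{-1})(t)\equiv\beta$ for a constant $\beta>0$.
\item For some $\alpha>1$, we have $\Lambda_m\ge\alpha\log m$ for all large $m$.
\item $h_r\to0$ and $rh_r\to\infty$.
\end{enumerate}

These correspond to Conditions 1, 3, 4 and 5 of \cite{sws}. We omit their requirements that $f$ be continuous and that $f$ and $\dot\gamma_i$ be bounded away from $0$ and $\infty$. (Their centering condition is printed once without the inverse. We use the form that appears in the rest of that condition and in their proof.)

An almost sure limit in $m$ refers to a joint law for the different levels. Condition 1 spells out the one implicit in \cite{sws}, where a limit theorem for a single i.i.d.\ sequence is applied at the random sample size. It includes the case where the intensity is raised by superposing independent Poisson processes. Section \ref{sec:ext} shows that the theorem is false if the joint law is left arbitrary.

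The proof uses two facts from the Appendix. Convergence in $\lone$ implies convergence in $d_{ext}$ (Lemma \ref{lem:cont}). For averages of independent unit vectors, convergence in mean to a fixed point implies almost sure convergence (Lemma \ref{lem:avg}).

\begin{theorem}[{\cite[Theorem 1]{sws}}]\label{thm:main}
For every $f\in\mathbb P$, Conditions 1--4 imply
$$ \lim_{n\to\infty}\lim_{m\to\infty}d_{ext}(\hat f,f)=0\quad a.s. $$
\end{theorem}

\begin{proof}
Let $\mu_n$ be the Karcher mean of $f_1,\dots,f_n$.

\medskip\noindent
{\it Step 1: the warpings.} Since $F_i^{-1}=\gamma_i^{-1}\circ F^{-1}$, we have $q_{f_i}=((1,\gamma_i^{-1}),F^{-1})$. These are independent unit vectors with mean $(\beta,F^{-1})=\beta q_f$. Variances add, so their average $\bar q_n$ satisfies
$$ E\|\bar q_n-\beta q_f\|^2=(1-\beta^2)/n. $$
Lemma \ref{lem:avg} gives $\bar q_n\to\beta q_f$ a.s. Hence $q_{\mu_n}=\bar q_n/\|\bar q_n\|\to q_f$, that is, $d_{ext}(\mu_n,f)\to0$ a.s.

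\medskip\noindent
{\it Step 2: the event times.} Fix $i$, condition on $\gamma_i$, and let $g=f_i$, extended by zero to $\real$. Form $\tilde g_r$ and $\hat g_r$ from $X_{i1},\dots,X_{ir}$. Then $\tilde g_r$ is an average of $r$ independent unit vectors of $\lone[-1,2]$, with mean $K_h*g$. If $K\le M$, its variance at $t$ is at most $M(K_h*g)(t)/(rh)$. By Cauchy--Schwarz and the continuity of translation in $\lone$,
$$ E\|\tilde g_r-g\|_1\le\sqrt{\frac{3M}{rh_r}}+\sup_{|u|\le h_r}\|g(\cdot-u)-g\|_1\longrightarrow0. $$
The limit is also $0$ for unbounded $K$, since replacing $K$ by a bounded kernel $K'$ moves $\tilde g_r$ by at most $\|K-K'\|_1$, which can be made arbitrarily small. Lemma \ref{lem:avg} gives $\|\tilde g_r-g\|_1\to0$ a.s. The fold $T$ is an $\lone$ contraction with $Tg=g$, so
\begin{equation}
\|\hat g_r-g\|_1\le\|\tilde g_r-g\|_1+\frac{2}{r+1}\longrightarrow0\quad a.s.
\label{eq:fold}
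\end{equation}

\medskip\noindent
{\it Step 3: the counts.} Choose $s\in(0,1)$ with $\alpha(1-s)>1$. For each $k$ and all large $m$, Markov's inequality gives
$$ P(N_{i,m}\le k)\le s^{-k}E s^{N_{i,m}}=s^{-k}e^{-(1-s)\Lambda_m}\le s^{-k}m^{-\alpha(1-s)}. $$
This is summable in $m$, so $N_{i,m}\to\infty$ a.s.\ by the Borel--Cantelli lemma.

\medskip\noindent
{\it Step 4: conclusion.} Take $r=N_{i,m}$ in (\ref{eq:fold}). Almost surely, for every $i$, we get $\|\hat f_{i,m}-f_i\|_1\to0$, and then $q_{\hat f_{i,m}}\to q_{f_i}$ by Lemma \ref{lem:cont}. The sum $\sum_{i\le n}q_{f_i}$ is a positive function, so (\ref{eq:mean}) gives $q_{\hat f}\to q_{\mu_n}$ as $m\to\infty$, for every $n$. The inner limit therefore exists and equals $d_{ext}(\mu_n,f)$, which tends to $0$ by Step 1.
\end{proof}

\section{Extension to Other Sampling Schemes}\label{sec:ext}

In this section we keep Conditions 2--4 and leave the joint law of the levels arbitrary. In place of Condition 1, we assume only that trial $i$ at level $m$ is, given $\gamma_i$, a Poisson process with intensity $\Lambda_m f_i$. Steps 1 and 3 are unaffected.

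\begin{proposition}\label{prop:any}
For every $n$, $d_{ext}(\hat f,f)\to d_{ext}(\mu_n,f)$ in probability as $m\to\infty$. If $\Lambda_m/\log m\to\infty$, the convergence is almost sure, and the conclusion of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
Condition on $\gamma_i$, fix $\epsilon>0$, and put $s=e^{-\epsilon^2/8}$. In Step 2 we have $E\|\tilde g_r-g\|_1+2/(r+1)\le\epsilon$ for large $r$. By (\ref{eq:fold}) and the tail bound (\ref{eq:tail}) in the Appendix, there is a finite $C$ with $P(\|\hat g_r-g\|_1>2\epsilon)\le Cs^r$ for all $r\ge0$. Given its count, a Poisson process is an i.i.d.\ sample. Averaging over the count gives
$$ P\big(\|\hat f_{i,m}-f_i\|_1>2\epsilon\mid\gamma_i\big)\le Ce^{-(1-s)\Lambda_m}. $$
The right side tends to $0$, and it is summable if $\Lambda_m/\log m\to\infty$. So $\|\hat f_{i,m}-f_i\|_1\to0$ in probability, and almost surely in the second case. The continuity argument of Step 4 preserves both modes of convergence.
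\end{proof}

\begin{proposition}
Let $f\equiv1$, let every $\gamma_i$ be the identity, and let $\Lambda_m=\alpha\log m$ for $m\ge2$. If the data are drawn independently at each level, then almost surely $\lim_m d_{ext}(\hat f,f)$ exists for no $n$.
\end{proposition}

\begin{proof}
Here $\mu_n=f$, so the lower limit is $0$ a.s.\ by Proposition \ref{prop:any}. Put $\delta=1/(2\alpha)<1/2$ and $N=N_{1,m}$, and recall that $N\to\infty$ a.s. Trial 1 has no event in $[0,2\delta]$ with probability $1/m$. By the second Borel--Cantelli lemma, this almost surely happens for infinitely many $m$. For such $m$, once $h_N<\delta$, we have $\hat f_{1,m}=1/(N+1)$ on $[0,\delta]$. Hence $q_{\hat f_{1,m}}=\sqrt{N+1}$ on $[0,\delta/(N+1)]$. By (\ref{eq:mean}), $q_{\hat f}\ge q_{\hat f_{1,m}}/n$. Restricting the norm to that interval gives
$$ d_{ext}(\hat f,f)=\|q_{\hat f}-1\|\ge\sqrt\delta\left(\frac1n-\frac1{\sqrt{N+1}}\right). $$
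So the upper limit is at least $\sqrt\delta/n$ a.s.
\end{proof}

\section{Discussion}\label{sec:diss}

Three observations shorten the proof in \cite{sws}. First, the last form of the distance in (\ref{eq:dist}) involves the estimated distribution function but not its inverse. This removes the convergence of inverse functions and the estimates on reciprocals of densities in their Lemma 3, together with the regularity those estimates require. Second, reflection is a contraction that fixes the true density. The single inequality (\ref{eq:fold}) thus replaces the four boundary integrals and the law of large numbers for triangular arrays in their Lemma 2. Third, kernels are unit vectors of $\lone$, and square-root representations of warpings are unit vectors of $\ltwo$. One lemma on averages therefore replaces both the fourth-moment expansion in their Lemma 4 and the quoted theorem on kernel estimates.

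The argument still needs $f>0$ almost everywhere, so that $F$ belongs to $\Gamma$. It does not address the extension outlined in \cite[Section 4]{sws} to intensities that vanish on intervals.

\section*{Appendix}

\subsection*{A. Proof of the continuity of $d_{ext}$}

\begin{lemma}\label{lem:cont}
If $g_k,g\in\mathbb P$ and $\|g_k-g\|_1\to0$, then $d_{ext}(g_k,g)\to0$.
\end{lemma}

\begin{proof}
Let $\phi$ be continuous on $[0,1]$. By (\ref{eq:dist}) and isometry,
\begin{align*}
d_{ext}(g_k,g)&\le2\|q_g-\phi\|+\|(\phi,G)-(\phi,G_k)\|\\
&\le2\|q_g-\phi\|+\|\phi\circ G-\phi\circ G_k\|_\infty+\|\phi\|_\infty\|\sqrt g-\sqrt{g_k}\|.
\end{align*}
The last two terms tend to $0$, because $\|G-G_k\|_\infty$ and $\|\sqrt g-\sqrt{g_k}\|^2$ are both at most $\|g-g_k\|_1$. The first term can be made arbitrarily small by the choice of $\phi$.
\end{proof}

\subsection*{B. Proof of the convergence of averages}

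\begin{lemma}\label{lem:avg}
Let $y$ be a point of a separable normed space. For each $r$, let $Y_{r1},\dots,Y_{rr}$ be independent random unit vectors in that space, and let $Z_r$ be the distance from their average to $y$. If $EZ_r\to0$, then $Z_r\to0$ a.s.
\end{lemma}

\begin{proof}
Fix $r$ and let $\mathcal F_j=\sigma(Y_{r1},\dots,Y_{rj})$. Then $Z_r-EZ_r$ is the sum of the martingale differences $D_j=E(Z_r|\mathcal F_j)-E(Z_r|\mathcal F_{j-1})$. Replacing $Y_{rj}$ by an independent copy changes $Z_r$ by at most $2/r$, so $|D_j|\le2/r$. By convexity, $E(e^{\theta D_j}|\mathcal F_{j-1})\le\cosh(2\theta/r)\le e^{2\theta^2/r^2}$. Markov's inequality with $\theta=r\epsilon/4$ now gives
\begin{equation}
P(Z_r>EZ_r+\epsilon)\le e^{2\theta^2/r-\theta\epsilon}=e^{-r\epsilon^2/8}.
\label{eq:tail}
\end{equation}
This is summable in $r$ for every $\epsilon>0$, and the Borel--Cantelli lemma applies.
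\end{proof}

\begin{thebibliography}{99}

\bibitem{bigot}
J. Bigot, S. Gadat, T. Klein and C. Marteau (2013). Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. {\it Electronic Journal of Statistics}, 7, 881--931.

\bibitem{bruveris}
M. Bruveris (2015). Optimal reparametrisations in the square root velocity framework. arXiv:1507.02728.

\bibitem{cohen}
M. P. Cohen (2020). Polishability of some groups of interval and circle diffeomorphisms. {\it Fundamenta Mathematicae}, 248, 91--109. Numbering as in arXiv:1709.04523.

\bibitem{devroye83}
L. Devroye (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. {\it Annals of Statistics}, 11, 896--904.

\bibitem{devroye91}
L. Devroye (1991). Exponential inequalities in nonparametric estimation. In {\it Nonparametric Functional Estimation and Related Topics}, 31--44. Kluwer.

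\bibitem{mcdiarmid}
C. McDiarmid (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem{pz}
V. M. Panaretos and Y. Zemel (2016). Amplitude and phase variation of point processes. {\it Annals of Statistics}, 44, 771--812.

\bibitem{pinelis}
I. F. Pinelis (1990). Inequalities for distributions of the sums of independent random vectors and their application to the estimation of a density. {\it Theory of Probability and its Applications}, 35, 605--607.

\bibitem{sws}
G. Schluck, W. Wu and A. Srivastava (2019). Intensity estimation for Poisson process with compositional noise. arXiv:1909.10653. All numbering and comparisons refer to this version.

\bibitem{solecki}
S. Solecki (1999). Polish group topologies. In {\it Sets and Proofs}, 339--364. Cambridge University Press.

\bibitem{srvf}
A. Srivastava, W. Wu, S. Kurtek, E. Klassen and J. S. Marron (2011). Registration of functional data using Fisher-Rao metric. arXiv:1103.3817.

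\bibitem{ws}
W. Wu and A. Srivastava (2011). An information-geometric framework for statistical inferences in the neural spike train space. {\it Journal of Computational Neuroscience}, 31, 725--748.

\bibitem{yurinskii}
V. V. Yurinskii (1974). Exponential bounds for large deviations. {\it Theory of Probability and its Applications}, 19, 154--155.

\end{thebibliography}

\end{document}
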